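# One Sampled Trace Suffices: The Optimal Competitive Ratio of Caching with Predictions and Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When cache updates are costly, existing analyses suggest that request predictions help only if they are nearly always right. We study a predictor that may be nearly always wrong: an independent redraw of the request trace. Requests are independent, but their distributions are unknown and may change arbitrarily over time. The cache holds $C$ files, and fetching a file costs at least as much as $D$ misses on it.

We determine the optimal competitive ratio for large caches, including its leading constant. Given $s$ sampled traces with $sD\ge1$, following the offline optimum of the samples achieves the ratio

$$1+(1+o(1))\,r\!\left(\frac{\ln (C+1)}{sD}\right)$$

against the best dynamic policy that knows all the distributions. The function $r$ is explicit, with $r(z)\sim\sqrt{z/2}$ for small $z$ and $r(z)\sim z$ for large $z$. The bound does not depend on the catalog size, the horizon, the batch sizes or the file weights, and no policy improves on it.

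With one trace, the same ratio holds against the clairvoyant offline optimum, and knowing the distributions exactly does not improve it in the worst case. As an application, $\Theta(\log C)$ traces are necessary and sufficient for weighted paging to come within a constant factor of the optimal online algorithm.

# Chapter 1. Introduction

A cache keeps a few files close to its users. It pays when a requested file is absent, and it pays again when it changes its content. Predictions should reduce the first cost, but acting on a wrong prediction increases the second.

Zhang's thesis [1] studies this tension for optimistic Follow the Perturbed Leader (OFTPL) with batched requests and switching costs. Its regret bounds improve on the prediction-free ones only when the accuracy exceeds 95%, or 97% with switching costs. Its experiments use a default predictor that redraws each request from the request distribution. This predictor is right about 10% of the time, and it makes OFTPL worse. The thesis also compares two predictors for Poisson batches, the exact mean and an independent Poisson draw [1, Lemmas 3.1 and 3.7].

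These observations leave two questions. How much is a redrawn trace worth to a policy that uses it well? How much more would the exact distributions be worth? The questions arise whenever the log of one day is used to plan the next. We answer both for time-varying demand.

## 1.1 Caching Problem

We compare a policy with the best *schedule* of cache configurations, since a static cache is a weak benchmark when popularity changes. Without predictions, the ratio to this benchmark is $\Omega(\log C)$ for every $D\ge1$. To see this, take the paging lower bound of [5] and repeat each request $\lceil D\rceil$ times.

With a sampled trace, the natural policy computes the optimal schedule for the sample and follows it. The difficulty is overfitting. This schedule evicts a file during stretches in which the sample happens to contain few requests for it. A long trace over a large catalog contains very misleading stretches, and a union bound over schedules loses a logarithm of both the horizon and the catalog size. We show that an optimal schedule can exploit very few of these stretches.

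## 1.2 Related Works

Mukhopadhyay and Sinha [2] bounded the regret of FTPL with switching costs. Mhaisen et al. [3] added predictions without switching costs, and Faticanti and Neglia [4] studied batched predictions. These works use the best static cache as the benchmark.

For dynamic benchmarks, the randomized ratio is $\Theta(\log C)$ for paging [5] and for weighted paging [6]. Lykouris and Vassilvitskii [7] improved the paging ratio using accurate next-arrival predictions. Chawla and Christou [8] obtained a constant ratio for weighted caching from perfect next-arrival predictions and known stationary rates. They bound how much the offline optimum can gain from long gaps between requests, which is also the source of our $\ln C$.

When the distributions are known, constant ratios against the optimal online algorithm were given by Lund, Phillips and Reingold [9] for paging, and by Fairstein, Naor and Tsachor [10] for weighted paging with independent requests. Dehghani et al. [11] showed that non-adaptive schedules lose only a constant factor under independent requests. We reuse their one-step delay argument in Section 3.5. Coester and Tudose [12] learn near-optimal policies for i.i.d. and Markov task systems, with sample bounds polynomial in the number of states.

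Prophet inequalities from samples were introduced by Azar, Kleinberg and Weinberg [13]. Rubinstein, Wang and Weinberg [14] proved that one sample attains the optimal ratio for selecting one item. Our one-trace result is a caching analogue of theirs. Ghuge, Singla and Wang [15] and Faw, Singla and Wang [16] study near-optimal allocation from few samples. Revealing a random part of an adversarial input is studied in [17, 18].

We know of no earlier result that gives a caching ratio tending to 1 from one sample of unknown time-varying distributions.

## 1.3 Contribution

1) We prove an upper bound for following the sampled schedule (Theorem 3.1). It allows arbitrary weights, batches and time variation, and it has no additive term. For large $C$ and small $\varepsilon$, the ratio is $1+\varepsilon$ once $sD\approx(\ln C)/(2\varepsilon^2)$.

2) We prove two matching lower bounds (Theorem 3.2). No policy makes better use of $s$ traces. Against the offline optimum, the exact distributions give the same worst-case ratio as one trace, to leading order.

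3) The upper bound also covers an arbitrary fixed request sequence of which a random fraction $s$ is announced. Any fixed fraction gives a ratio tending to 1 as $D/\ln C$ grows.

4) For weighted paging with independent requests and $s\ge2$ traces, the optimal ratio against the best online algorithm is $\Theta(1+(\log C)/s)$ (Theorem 3.3).

Unlike OFTPL, our policy reads predictions for many slots ahead. Corollary 3.1 gives the price of a shorter lookahead.

# Chapter 2. Caching with Sampled Predictions

## 2.1 System Description

**Cache configuration.** There are $N$ files and $T$ slots. Before seeing the requests of slot $t$, the policy chooses $y_t\in\{0,1\}^N$ with $\|y_t\|_1\le C$. We set $y_0=0$ and call $y=(y_1,\dots,y_T)$ a schedule.

**Cost.** A miss on file $i$ costs $w_i>0$, and fetching it costs $D_i\ge Dw_i$. For a nonnegative demand array $u=(u_{t,i})$, let

$$L(y;u)=\sum_{t,i}w_iu_{t,i}(1-y_{t,i}),\qquad F(y)=\sum_{t,i}D_i(y_{t,i}-y_{t-1,i})_+,$$

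$$V(u)=\min_y\,\{L(y;u)+F(y)\}.$$

The function $V$ is concave, being a minimum of affine functions.

**Request.** Each slot contains finitely many *draws*. A draw is a file or the empty value $\varnothing$. All draws are independent, and each has its own distribution. The number of draws of slot $t$ equal to $i$ is $x_{t,i}$. We also allow the $x_{t,i}$ to be independent Poisson variables. In both cases we call $x$ an *independent array*. We write $\lambda=\mathbb E x$ and $\mathrm{Cost}(y)=L(y;x)+F(y)$.

**Prediction.** The policy does not know $\lambda$. It receives in advance an independent array $\tilde x$, independent of $x$, with $\mathbb E\tilde x=s\lambda$ for a known $s>0$. There are two main examples.

- *Redrawn traces:* $\tilde x$ is the sum of $s$ independent copies of $x$. For Poisson arrays, $s$ may be any positive real.
- *Announced requests:* $x$ is any fixed sequence, and $\tilde x$ contains each of its requests independently with probability $s$.

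**Benchmarks.** The clairvoyant optimum is $\mathrm{OPT}_{\rm off}=\mathbb EV(x)$. For every policy, $y_t$ is independent of $x_t$, so

$$\mathbb E\,\mathrm{Cost}(y)=\mathbb E[L(y;\lambda)+F(y)].\tag{2.1}$$

The best policy that knows the distributions therefore pays $\mathrm{OPT}_{\rm on}=V(\lambda)$. The two benchmarks coincide when $x$ is fixed.

## 2.2 Follow the Sampled Schedule

> **Algorithm 1. Follow the Sampled Schedule (FTSS)**
>
> 1. Delete each predicted request independently with probability $1/(C+1)$. Call the remaining array $A$.
> 2. Set $\sigma=sC/(C+1)$, so that $\mathbb EA=\sigma\lambda$.
> 3. Compute a minimizer $\hat y$ of $L(y;A/\sigma)+F(y)$, breaking ties by a fixed rule.
> 4. Play $\hat y_t$ in slot $t$.

Step 1 only ensures that no draw is almost certain. Step 3 is a minimum-cost flow problem, as is usual for offline caching [19], and takes polynomial time. Its dual gives a price for cache space in each slot.

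**Lemma 2.1.** For every $u\ge0$ there are prices $\pi_t\ge0$ with $\sum_t\pi_t\le V(u)$ such that every $y\in\{0,1\}^{T\times N}$, feasible or not, satisfies

$$L(y;u)+F(y)\ge V(u)-\sum_t\pi_t(\|y_t\|_1-C).$$

*Proof.* Let $v(c)$ be the value of the linear relaxation with $y\in[0,1]^{T\times N}$ and real capacity $c$.

Build a network with hubs $o_1,\dots,o_{T+1}$ and free arcs $o_t\to o_{t+1}$. For each file $i$, add arcs $(i,t)\to(i,t+1)$ of capacity 1 and cost $-w_iu_{t,i}$, which carry $y_{t,i}$. Add arcs $o_t\to(i,t)$ of cost $D_i$ and free arcs $(i,t)\to o_t$. Up to an additive constant, $v(c)$ is the least cost of sending $c$ units from $o_1$ to $o_{T+1}$. The capacities are integral, so successive shortest paths show that $v(C)=V(u)$ and that $v$ is affine on $[C,C+1]$.

Let $\pi$ be optimal multipliers of the capacity constraints at $c=C+\frac12$, and put

$$\Psi=\min_{y\in[0,1]^{T\times N}}\Big\{L(y;u)+F(y)+\sum_t\pi_t\|y_t\|_1\Big\}.$$

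Then $v(c)\ge\Psi-c\sum_t\pi_t$ for all $c\ge 0$, with equality at $C+\frac12$. Since $v$ is affine on $[C,C+1]$, equality holds on that whole interval. Equality at $C$ gives the claimed inequality. Also $\sum_t\pi_t=v(C)-v(C+1)\le V(u)$. □

## 2.3 The Ratio Function

For $z>0$, let $\eta>0$ solve $\eta-1+e^{-\eta}=z$, and define

$$\theta=1-e^{-\eta},\qquad r(z)=\frac z\theta=\frac\eta\theta-1.\tag{2.2}$$

Thus $r(z)\sim\sqrt{z/2}$ as $z\to0$, and $r(z)\sim z$ as $z\to\infty$.

**Lemma 2.2.** The function $r(z)$ is increasing, $r(z)/z$ is decreasing, and

$$\theta^2\le2z,\qquad r\le1+z,\qquad\theta\le\frac{2r}{1+r}.$$

*Proof.* The number $\theta$ increases with $z$. We have $r/z=1/\theta$, $z=\sum_{k\ge2}\theta^k/k$ and $r=\sum_{k\ge1}\theta^k/(k+1)$. These give monotonicity and the first two inequalities. The third follows from $1+r\ge\sum_{k\ge0}(\theta/2)^k=1/(1-\theta/2)$. □

# Chapter 3. Performance Analysis

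In Sections 3.1 and 3.2, the array $A$ is generated by finitely many draws $\xi_1,\xi_2,\dots$, listed in slot order. Draw $d$ belongs to slot $t(d)$. By adding empty draws, we may assume that every slot has at least one draw. Step 1 of the algorithm guarantees

$$p_{d,j}:=\mathbb P(\xi_d=j)\le C/(C+1).$$

We fix prices $\pi$ for $A/\sigma$ as a function of $A$, and put

$$\ell_d=\frac1\sigma\sum_jp_{d,j}w_j(1-\hat y_{t(d),j}),\qquad\text{so that}\quad\sum_d\ell_d=L(\hat y;\lambda).$$

A *gap* of file $i$ is a maximal interval of slots in which $i$ is not cached. It is *interior* if it contains neither slot 1 nor slot $T$, and is a *boundary* gap otherwise. We identify a gap with its interval of draws.

## 3.1 Gaps and Prices

An optimal schedule opens an interior gap only if the freed space is worth a fetch. The first lemma shows that this value remains visible after the demand for the file has been changed. Write $\pi(S)=\sum_{t\in S}\pi_t$.

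**Lemma 3.1.** Fix a file $i$ and an interval of slots $S$. Suppose that $u_{t,i}=u'_{t,i}$ for $t\notin S$, and that $u_{t,j}\ge u'_{t,j}$ for all $t$ and all $j\ne i$. Let $y$ and $y'$ be optimal for $u$ and $u'$, and let $\pi'$ be prices for $u'$. If $y$ has an interior gap of $i$ contained in $S$, and $y'$ caches $i$ throughout $S$, then

$$D_i\le\pi'(S)+\sum_t\sum_{j\ne i}w_j(u_{t,j}-u'_{t,j})(1-y'_{t,j}).$$

*Proof.* Obtain $y^+$ from $y$ by caching $i$ throughout $S$. This merges at least two periods in which $i$ is cached, so $F(y^+)\le F(y)-D_i$. Also $L(y^+;u')\le L(y;u)$. The capacity is exceeded only in $S$, and by at most one file. Lemma 2.1 gives

$$V(u')-\pi'(S)\le L(y^+;u')+F(y^+)\le V(u)-D_i.$$

Finally, $V(u)\le L(y';u)+F(y')$, which equals $V(u')$ plus the double sum in the statement. □

The next lemma is the main step. It separates an unusual shortage of sampled requests from the algorithm's decision to exploit that shortage.

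**Lemma 3.2.** Fix a file $i$ and an interval of draws $J$. Let $S_J$ be the interval of slots that meet $J$, and let $B_d=\mathbf 1\{\xi_d=i\}$. Define two events:

- $\mathcal E_J$: the schedule $\hat y$ has an interior gap of $i$ contained in $S_J$;
- $\mathcal K_J$: the schedule $\hat y$ caches $i$ throughout $S_J$.

Every nonnegative, nonincreasing function $G$ of $(B_d)_{d\in J}$ satisfies

$$\mathbb E[G\mathbf 1_{\mathcal E_J}]\le\mathbb E[G]\;\mathbb E\Big[\mathbf 1_{\mathcal K_J^c}+\frac1{D_i}\Big(\mathbf 1_{\mathcal K_J}\pi(S_J)+(C+1)\sum_{d\in J}B_d\ell_d\Big)\Big].$$

*Proof.* Assume $\mathbb EG>0$. Generate the draws from the independent bits $B_d$ and further independent variables $\zeta_d$, where $\zeta_d$ has the law of $\xi_d$ conditioned on $\xi_d\ne i$. Set $\xi_d=i$ if $B_d=1$, and $\xi_d=\zeta_d$ otherwise.

Let $Q$ be the law of $(B_d)_{d\in J}$ reweighted by $G/\mathbb EG$. Harris's inequality [20] says that a nondecreasing function and a nonincreasing function of independent bits have nonpositive covariance. Hence $\mathbb E_Qf\le\mathbb Ef$ for every nondecreasing $f$. By Strassen's theorem [21], this ordering of two laws is realized by a coordinatewise ordered coupling. We can therefore construct $B^\circ\le B$ such that $B^\circ$ has law $Q$ on $J$, the two vectors agree outside $J$, and the pair is independent of $\zeta$.

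Let $A^\circ$ be the array generated by $(B^\circ,\zeta)$. Then

$$\mathbb E[G\mathbf 1_{\mathcal E_J}]=\mathbb E[G]\;\mathbb P(\mathcal E_J\text{ holds for }A^\circ).$$

Suppose that $\mathcal E_J$ holds for $A^\circ$ and $\mathcal K_J$ holds for $A$. Lemma 3.1 applies with $u=A^\circ/\sigma$ and $u'=A/\sigma$, and gives

$$D_i\le\pi(S_J)+\frac1\sigma\sum_{d\in J}B_d\,w_{\zeta_d}(1-\hat y_{t(d),\zeta_d}).$$

Here $\pi$ and $\hat y$ belong to $A$, and terms with $\zeta_d=\varnothing$ are zero.

Conditionally on $\xi$, each $\zeta_d$ with $B_d=1$ keeps its original law. For $j\ne i$, this law satisfies $\mathbb P(\zeta_d=j)=p_{d,j}/(1-p_{d,i})\le(C+1)p_{d,j}$. The last term in the display thus has conditional mean at most $(C+1)\sum_{d\in J}B_d\ell_d$. Apply Markov's inequality on $\mathcal K_J$ and add $\mathbb P(\mathcal K_J^c)$. □

## 3.2 Fluctuations of a Single File

Let $\beta$ be the smallest real number satisfying

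$$\beta\ge20,\qquad e^\beta\ge140(C+1)\beta^3.\tag{3.1}$$

Then $\beta=\ln C+O(\ln\ln C)$ as $C\to\infty$. In this section and the next, $\eta$, $\theta$ and $r$ are given by (2.2) with $z=\beta/(\sigma D)$.

Fix a file $i$, and abbreviate $p_d=p_{d,i}$. For a set of draws $I$, put

$$\mu(I)=\sum_{d\in I}p_d,\qquad\omega(I)=\theta^2\mu(I),\qquad X(I)=\theta\Big(1-\frac\theta\beta\Big)\mu(I)-\eta\sum_{d\in I}B_d.$$

A large value of $X(I)$ means that the sample understates the demand in $I$. Let $M_d=\theta(p_d-B_d)$ and $M(I)=\sum_{d\in I}M_d$. The $M_d$ are independent and centered. Since $\eta\ge\theta$ and $\mathbb Ee^{-cB_d}\le\exp(-p_d(1-e^{-c}))$, we have

$$X(I)\le M(I),\quad\mathbb Ee^{X(I)}\le e^{-\omega(I)/\beta},\quad\mathbb Ee^{M(I)}\le e^{\omega(I)/2},\quad\mathbb EM(I)^2\le\omega(I).\tag{3.2}$$

We divide the draws into consecutive *blocks*. If their total weight $\omega$ is less than 1, there is a single block. Otherwise, we close a block as soon as its weight reaches 1, and attach any remainder to the last block. In this second case all blocks have weight in $[1,3]$.

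A *window* of length $n$ is a union of $n$ consecutive blocks. The *hull* of an interval of draws is the smallest window containing it. For a window $J$, define

$$G_J=\max\sum_{I\in\mathcal I}(X(I)-\beta),$$

where the maximum is over families $\mathcal I$ of disjoint intervals that each have hull $J$. The empty family is allowed. Thus $G_J$ is a nonnegative, nonincreasing function of $(B_d)_{d\in J}$.

**Lemma 3.3.** A window $J$ of length $n$ satisfies $\mathbb EG_J\le g_n\min\{1,\omega(J)\}$, where $g_n=140e^{-\beta-n/\beta}$. Moreover,

$$\sum_{n\ge1}ng_n\le\frac1{\beta(C+1)}.$$

*Proof.* We consider two cases.

1) Let $n\ge2$. Every interval with hull $J$ contains the last draw of the first block, so a family has at most one member. For such an interval,

$$X(I)\le U+X(J_0)+U'.$$

Here $J_0$ is the union of the $n-2$ middle blocks, $U$ is the largest suffix sum of $M$ in the first block, and $U'$ is the largest prefix sum of $M$ in the last block. The three terms are independent.

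Doob's $L^2$ inequality, applied to the exponential of half the partial sums, bounds each of $\mathbb Ee^U$ and $\mathbb Ee^{U'}$ by $4e^{3/2}$. Using $v_+\le e^{v-1}$ and (3.2),

$$\mathbb EG_J\le16e^2e^{-\beta}e^{-(n-2)/\beta}\le g_n.$$

2) Let $n=1$. We use the standard device of reflecting the partial sums in $[0,\beta]$. Number the draws of $J$ from 1, and set $R_0=0$ and

$$R_d=\min\{\beta,(R_{d-1}+M_d)_+\},\qquad O_d=(R_{d-1}+M_d-\beta)_+.$$

Then $M_d\le R_d-R_{d-1}+O_d$. So $M(I)-\beta\le\sum_{d\in I}O_d$ for every interval $I$, and hence $G_J\le\sum_dO_d$.

The convex function $\varphi(v)=e^v-v$ has its minimum 1 at $v=0$. Therefore

$$\varphi(R_d)+(e^\beta-1)O_d\le\varphi(R_{d-1}+M_d).$$

Since $e^v\le2\varphi(v)$, every fixed $v$ satisfies

$$\mathbb E\varphi(v+M_d)=\varphi(v)+e^v(\mathbb Ee^{M_d}-1)\le\varphi(v)\big(2e^{\theta^2p_d/2}-1\big)\le\varphi(v)e^{\theta^2p_d}.$$

The mean of $\varphi(R_d)+(e^\beta-1)\sum_{k\le d}O_k$ thus grows by a factor of at most $e^{\theta^2p_d}$ at step $d$. It starts at 1, and $\varphi\ge1$. As $\omega(J)\le3$, we obtain

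$$\mathbb EG_J\le\frac{e^{\omega(J)}-1}{e^\beta-1}\le7\omega(J)e^{-\beta}\le g_1\min\{1,\omega(J)\}.$$

Finally, $\sum_nne^{-n/\beta}=(2\sinh(1/(2\beta)))^{-2}\le\beta^2$. The last claim follows from (3.1). □

**Lemma 3.4.** Let $K_i$ be the number of times $\hat y$ fetches $i$. Let $P_i$ be the union of its boundary gaps, and let $\mu_i=\sum_dp_{d,i}$. Then

$$\mathbb E\big[X(P_i)-\beta\mathbf 1\{K_i\ge1\}\big]\le\frac8{\sigma D}\min\{\sigma D,\mu_i\}.$$

*Proof.* The set $P_i$ is a disjoint union of a prefix and a suffix, either of which may be empty. By (3.2), $e^X$ is a supermartingale along prefixes, and also along suffixes. By Ville's inequality, each of the two maxima of $X$ exceeds $v$ with probability at most $e^{-v}$. The left side is therefore at most 2.

For a second bound, let $M^*=\max_d|\sum_{k\le d}M_k|$. The complement of $P_i$ is an interval, and it is empty when $K_i=0$. Hence

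$$X(P_i)\le\sum_dM_d+2M^*\mathbf 1\{K_i\ge1\}.$$

By Doob's inequality, the left side of the claim is at most

$$\mathbb E(2M^*-\beta)_+\le\mathbb E(M^*)^2/\beta\le4\theta^2\mu_i/\beta.$$

Combine the two bounds, using $\theta^2/\beta\le2/(\sigma D)$ from Lemma 2.2. □

## 3.3 FTSS with Batched Requests and Switching Costs

**Theorem 3.1.** Let $sD\ge1$, and set $\alpha=1+(1+80/\beta)\,r(\beta/(\sigma D))$. For every catalog, horizon and choice of weights,

$$\mathbb E\,\mathrm{Cost}(\hat y)\le\alpha\,\mathbb EV(\tilde x/s)\le\alpha\,\mathrm{OPT}_{\rm on}.$$

With one redrawn trace, or with announced requests, the cost is at most $\alpha\,\mathrm{OPT}_{\rm off}$. Moreover,

$$\alpha\le1+(1+\varepsilon_C)\,r\!\left(\frac{\ln(C+1)}{sD}\right),$$

where $\varepsilon_C$ depends only on $C$, and $\varepsilon_C=O(\ln\ln C/\ln C)$ as $C\to\infty$.

*Proof.* First suppose that there are finitely many draws. Write

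$$L=L(\hat y;\lambda),\qquad\hat L=L(\hat y;A/\sigma),\qquad F=F(\hat y),\qquad\hat V=\hat L+F=V(A/\sigma).$$

Let $H_i$ be the set of draws during which $i$ is not cached. A subscript $i$ indicates the file for which $X$, $\omega$ and $G$ are formed. By definition,

$$\sum_iw_iX_i(H_i)=\theta\Big(1-\frac\theta\beta\Big)\sigma L-\eta\sigma\hat L,\qquad\sum_iw_iK_i\le\frac FD.\tag{3.3}$$

File $i$ has $(K_i-1)_+$ interior gaps. Let $\mathcal J_i$ be the set of its windows that contain all the draws of at least one slot. The hull of every gap belongs to $\mathcal J_i$. Grouping the interior gaps by their hulls gives

$$X_i(H_i)-\beta K_i\le\big[X_i(P_i)-\beta\mathbf 1\{K_i\ge1\}\big]+\sum_{J\in\mathcal J_i}G_{i,J}\mathbf 1_{\mathcal E_J}.\tag{3.4}$$

1) *Boundary gaps.* Let $A_i=\sum_tA_{t,i}$ and $c=\sigma D\ge\frac12$. Every file is either fetched or always missed, so $\hat V\ge\sum_i(w_i/\sigma)\min\{c,A_i\}$. Since $1-e^{-1/c}\ge0.4/c$,

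$$\mathbb E\min\{c,A_i\}\ge c\big(1-\mathbb Ee^{-A_i/c}\big)\ge c\big(1-e^{-0.4\mu_i/c}\big)\ge\tfrac14\min\{c,\mu_i\}.$$

By Lemma 3.4, the brackets in (3.4), weighted by $w_i$, have total mean at most $32\,\mathbb E\hat V/D$.

2) *Interior gaps.* Fix $i$ and $n$. Sums over the windows of length $n$ in $\mathcal J_i$ satisfy

$$\sum_J\min\{1,\omega_i(J)\}\mathbf 1_{\mathcal K_J^c}\le n\big(2K_i+\omega_i(H_i)\big),$$

$$\sum_J\mathbf 1_{\mathcal K_J}\pi(S_J)\le2n\sum_t\pi_t\hat y_{t,i},\qquad\sum_J\sum_{d\in J}B_d\ell_d\le n\sum_d\mathbf 1\{\xi_d=i\}\ell_d.$$

All three use the fact that a block lies in at most $n$ such windows, which gives the third directly.

For the first, a window for which $\mathcal K_J$ fails contains a block that meets $H_i$, and that block has the same value of $\min\{1,\omega_i\}$. Blocks contained in $H_i$ have total weight at most $\omega_i(H_i)$. At most $2K_i$ blocks meet both $H_i$ and its complement.

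For the second, a window of $\mathcal J_i$ that meets slot $t$ must contain the first or the last draw of that slot.

Now apply Lemmas 3.2 and 3.3, multiply by $w_i$, and sum over $n$ and $i$. We use $w_i/D_i\le1/D$ and

$$\sum_i\sum_t\pi_t\hat y_{t,i}\le C\sum_t\pi_t\le C\hat V.$$

This inequality is the reason that $C$ appears in the bound while $N$ and $T$ do not. We obtain

$$\sum_iw_i\sum_{J\in\mathcal J_i}\mathbb E[G_{i,J}\mathbf 1_{\mathcal E_J}]\le\frac1{\beta(C+1)}\mathbb E\Big[\frac{2F}D+\theta^2\sigma L+\frac{2C\hat V+(C+1)L}D\Big]\le\frac1\beta\mathbb E\Big[\theta^2\sigma L+\frac{2\hat V+L}D\Big].$$

3) *Combination.* Insert both estimates into (3.3) and (3.4), and divide by $\theta\sigma$. Since $\eta/\theta=1+r$ and $1/(\theta\sigma D)=r/\beta$,

$$\Big(1-\frac{2\theta}\beta-\frac r{\beta^2}\Big)\mathbb EL\le(1+r)\mathbb E\hat L+r\,\mathbb EF+\frac{33r}\beta\mathbb E\hat V.$$

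Lemma 2.2 gives $\theta\le2r/(1+r)$ and $1+r\le2+2\beta\le3\beta$. The coefficient on the left is therefore at least $1-\gamma$, where

$$\gamma=\frac{7r}{(1+r)\beta}\le\frac12.$$

Adding $\mathbb EF$ to both sides yields

$$(1-\gamma)\,\mathbb E[L+F]\le(1+r+33r/\beta)\,\mathbb E\hat V.$$

As $1/(1-\gamma)\le1+2\gamma\le2$, we get

$$\mathbb E[L+F]\le(1+r+14r/\beta+66r/\beta)\,\mathbb E\hat V=\alpha\,\mathbb E\hat V.$$

The left side is the expected cost, by (2.1). Since $\mathbb E[A/\sigma\mid\tilde x]=\tilde x/s$, concavity gives $\mathbb E\hat V\le\mathbb EV(\tilde x/s)\le V(\lambda)$. With one redrawn trace, the middle term is $\mathrm{OPT}_{\rm off}$. With announced requests, the last term is $\mathrm{OPT}_{\rm off}$.

A Poisson array is a limit, in total variation and with bounded second moments, of binomial arrays with the same mean. The quantity $L+F$ is bounded and $V$ is Lipschitz, so the inequality passes to the limit.

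Finally, $r(z)/z$ is decreasing, so we may take $1+\varepsilon_C=(1+80/\beta)(1+1/C)\beta/\ln(C+1)$. □

Accuracy plays no role in this bound. A redraw from a distribution $p$ equals the true request with probability $\|p\|_2^2$, which can be arbitrarily small. Bias and lookahead do matter, as follows.

**Corollary 3.1.** Let $sD\ge1$.

(a) If $\mathbb E\tilde x=s\tilde\lambda$, then FTSS has expected cost at most

$$\alpha\,\mathrm{OPT}_{\rm on}+(1+\alpha)\sum_{t,i}w_i|\lambda_{t,i}-\tilde\lambda_{t,i}|.$$

(b) Suppose the horizon is cut into $k$ fixed periods, and the unbiased prediction for each period arrives only at its start. Running FTSS separately on each period has expected cost at most $\alpha\big(\mathbb EV(\tilde x/s)+(k-1)C\max_iD_i\big)$.

*Proof.* For (a), apply the theorem to $\tilde\lambda$. Replacing $\tilde\lambda$ by $\lambda$ changes the cost of every schedule by at most the displayed sum. For (b), apply the theorem to each period. Restarting any schedule from an empty cache costs at most $C\max_iD_i$. □

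## 3.4 Lower Bounds

**Theorem 3.2.** There is a sequence $\varepsilon'_C\to0$ such that the following hold for all randomized policies, already with $N=C+1$, $w_i=1$, $D_i=D$ and Poisson requests.

(a) Let $D\ge1$. Even if the policy knows $\lambda$, its ratio against $\mathrm{OPT}_{\rm off}$ is at least $1+(1-\varepsilon'_C)\,r(\ln(C+1)/D)$.

(b) With $s$ redrawn traces, its ratio against $\mathrm{OPT}_{\rm on}$ is at least $1+(1-\varepsilon'_C)\,r(\ln(C+1)/(sD))$.

Part (a) also holds with exactly one request per slot. So does part (b), provided $sD\ge e\ln(C+1)$.

*Proof.* Let $C$ be large, and take $s=1$ in part (a). Put

$$n=\lfloor C/2\rfloor,\qquad\Delta=(\ln n)^{2/3},\qquad\kappa=\ln n-2\Delta,\qquad z=\kappa/(sD).$$

By Lemma 2.2, $r(z)\ge(1-o(1))\,r(\ln(C+1)/(sD))$. It thus suffices to prove the ratio $1+(1-o(1))r(z)$. Every $o(1)$ below depends only on $C$.

With $\eta$ and $\theta$ as in (2.2), define

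$$b=\frac{Dz}{\theta-\eta e^{-\eta}},\qquad a=be^{-\eta}.$$

Substitution gives $b-a=\theta b$ and $D+a=b\theta^2/z$. Using also $e^\eta-1-\eta\ge\eta^2/2$, we have

$$\frac{b-a}{D+a}=r(z),\qquad b-a-\eta a=Dz,\qquad\eta^2a\le2Dz.\tag{3.5}$$

*The instance.* Fix two disjoint groups of $n$ files. There are $P$ phases, in which the two groups are alternately *active*. Each phase has two stages, which for now are single slots.

- In the *reset stage*, active files have mean demand 0, and all other files have mean demand $2(D+b)$.
- In the *main stage*, every file has mean demand $b$. In part (b) there is one exception: a *hidden* active file has mean demand $a$. It is chosen uniformly and independently in each phase.

By (2.1), applied for each choice of hidden files, we may charge the policy for the mean demands.

Call phase $k$ *regular* if all inactive files are cached in some slot of its reset stage, and let $\tau_k$ be the first such slot. If phases $k$ and $k+1$ are regular, some file that is active in phase $k$ is absent at $\tau_k$ and present at $\tau_{k+1}$. So a fetch occurs in $(\tau_k,\tau_{k+1}]$. We assign the fetches in this interval, and the misses of main stage $k$, to phase $k$.

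An irregular phase costs at least $2(D+b)$ in its reset stage. We assign half of this to the phase itself and half to its predecessor.

1) *Part (a).* Some file is always absent, so each phase $k<P$ is assigned at least $D+b$. The offline schedule leaves out, in each phase, the active file with the fewest requests. Hence

$$\mathrm{OPT}_{\rm off}\le CD+P\big(D+\mathbb E\min_{j\le n}Z_j\big),$$

where the $Z_j$ are independent Poisson$(b)$ variables.

The likelihood ratio of Poisson$(b)$ to Poisson$(a)$ at $v$ is $\exp(-\kappa+\eta(v-a))$. Chebyshev's inequality under Poisson$(a)$, together with (3.5), gives

$$\mathbb P(Z_j\le a+2\sqrt a)\ge\tfrac34e^{-\kappa-\sqrt{8\kappa}}\ge\tfrac34e^\Delta/n.$$

The probability that this event fails for all $j<n$ is at most $1/n$. In that case, bound the minimum by the independent variable $Z_n$. This gives

$$\mathbb E\min_jZ_j\le a+\delta,\qquad\delta=2\sqrt a+(b-a)/n.$$

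Three estimates show that $\delta$ is negligible.

- From $\kappa=\theta b-\eta a\le(b-a)^2/b$, we get $\sqrt a\le(b-a)/\sqrt\kappa$.
- From (3.5) and $\eta\ge z$, we get $\sqrt a\le D\sqrt{2/\kappa}$.
- From $r(z)\le1+\kappa$, we get $b-a\le(1+\kappa)(D+a)$.

So $\delta=o(1)\min\{b-a,D+a\}$. As $P\to\infty$, the ratio is at least

$$\frac{D+b}{D+a+\delta}=1+(1-o(1))\,r(z).$$

2) *Part (b).* Leaving out the hidden file in each phase shows that $\mathrm{OPT}_{\rm on}\le CD+P(D+a)$.

Consider any guess of the hidden file made before the real requests of the main stage. Only the predicted counts $\tilde Z_j$ of that stage carry information about it. Take as reference the law under which all these counts have mean $sb$. The hypothesis that $j$ is hidden has log-likelihood ratio $s(b-a)-\eta\tilde Z_j$.

Under that hypothesis, the log-likelihood ratio has mean $\kappa$ and variance at most $2\kappa$, by (3.5). Split according to whether it exceeds $\kappa+\Delta$, and change measure when it does not. The guess is correct with probability at most

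$$\frac{2\kappa}{\Delta^2}+\frac{e^{\kappa+\Delta}}n=o(1).\tag{3.6}$$

Take as the guess the lowest-numbered file absent in the main slot. Each phase $k<P$ is assigned at least $D+a$, and at least $D+b$ if the guess is wrong. Its expected cost is thus at least $D+a+(1-o(1))(b-a)$. Fix the hidden files by averaging, let $P\to\infty$, and use (3.5).

3) *One request per slot.* Some file belongs to neither group; call it the spare file. Split each stage into $q$ slots of one request each. Every other file is requested with probability equal to its mean demand in the stage divided by $q$. The spare file takes the remaining probability.

For large $q$, this only increases the demand for the spare file, so the assignment of costs remains valid. As $q\to\infty$, the stage counts of the other files converge to the Poisson counts in total variation, with bounded second moments. The predicted counts are also sufficient statistics for the hidden file. Part (a) and (3.6) therefore hold in the limit.

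In part (b), the policy can now react during a main stage. The assumption gives $z\le1/e$, that is, $\eta\le1$. We claim that then $b-a\le D$. This is equivalent to $\theta+\theta^2+\ln(1-\theta)\ge0$. The left side vanishes at 0, increases up to $\theta=\frac12$, decreases afterwards, and is positive at $\theta=1-1/e$. This proves the claim.

Now take as the guess the lowest-numbered file absent at $\tau_k$. Suppose that the guess is wrong and that phases $k$ and $k+1$ are regular. If the hidden file is cached throughout the main stage, that stage costs at least $b$. Otherwise, both the hidden file and the guessed file are fetched in $(\tau_k,\tau_{k+1}]$, and the phase is assigned at least $2D+a$. In both cases it is assigned at least $D+b$, and we conclude as before. □

Part (a) settles the comparison of the two predictors in [1] for the dynamic benchmark. The exact mean and one independent draw have the same optimal worst-case ratio, to leading order. Part (b) shows that forbidding batches does not change the optimal ratio when $sD\ge e\ln(C+1)$.

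## 3.5 Weighted Paging

In weighted paging there is one request $i_t$ per slot. If the requested page is absent, it must be loaded at cost $w_{i_t}$. The requests are independent with unknown distributions, and the cache starts empty. Let $\mathrm{OPT}_{\rm pg}$ be the least expected cost of an online algorithm that knows the distributions.

**Theorem 3.3.** With $s\ge2$ redrawn traces, the optimal ratio against $\mathrm{OPT}_{\rm pg}$ is $\Theta(1+\ln(C+1)/s)$. It is attained in polynomial time.

*Proof.* 1) *Upper bound.* Set $D_i=w_i$, and use two disjoint sets of $\lfloor s/2\rfloor$ traces. For either set, Theorem 3.1 gives $\alpha=O(1+\ln(C+1)/s)$. We identify configurations with sets.

Let $o_t$ be the cache of the optimal online algorithm when it serves $i_t$, with $o_0$ empty. Playing $o_{t-1}$ in slot $t$ shows that $V(\lambda)\le2\,\mathrm{OPT}_{\rm pg}$. FTSS on the first set of traces therefore gives a schedule $\hat y$ with

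$$\mathbb E\,\mathrm{Cost}(\hat y)\le2\alpha\,\mathrm{OPT}_{\rm pg},\qquad\mathbb EF(\hat y)\le2\,\mathrm{OPT}_{\rm pg}.$$

This does not yet suffice, because loading a light page may displace a heavy one. We account for displacements with a second instance. A related use of a ghost page appears in [8].

Condition on $\hat y$. Give each page $j$ a ghost $j^*$ of the same weight. When $\hat y_t$ is full, let $j_t$ be its lightest page, with ties broken by index. In the second instance, the request of slot $t$ is:

- $i_t$, if $i_t\in\hat y_t$;
- $j_t^*$, if $i_t\notin\hat y_t$ and $\hat y_t$ is full;
- empty, otherwise.

These requests are independent. The same map turns the second set of traces into redrawn traces for them. Let $\hat y'$ be the resulting FTSS schedule.

Our paging algorithm holds $\hat y_t\cap\hat y'_t$ before request $t$, which costs at most $F(\hat y)+F(\hat y')$ in total. On a miss, it loads $i_t$ into a free place, or displaces $j_t$ if there is none. It then restores its cache. Loading $i_t$ is paid for by a miss of $\hat y$ or of $\hat y'$. If there was no free place, then $\hat y_t=\hat y'_t$. In that case $\hat y'$ misses $j_t^*$, which pays for reloading $j_t$. So the paging cost is at most the sum of the costs of the two schedules on their own instances.

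It remains to bound $\mathrm{OPT}_{\rm on}$ for the second instance. Play $\hat y_t\cap o_{t-1}$, and add $j_t^*$ when $\hat y_t$ is full and differs from $o_{t-1}$. This configuration is feasible and independent of $i_t$. We charge its costs as follows.

- A miss on a real page is charged to the load of that page by $o$.
- A fetch of a real page is charged to its fetch by $\hat y$ or by $o$.
- A ghost miss implies $o_{t-1}=\hat y_t\not\ni i_t$, so $o$ evicts a page of weight at least $w_{j_t}$.
- A ghost fetch with $\hat y_t\ne\hat y_{t-1}$ is charged to a page fetched by $\hat y$, whose weight is at least $w_{j_t}$.
- A ghost fetch with $\hat y_t=\hat y_{t-1}$ implies $o_{t-2}=\hat y_t\ne o_{t-1}$, so $o$ again evicts a page of weight at least $w_{j_t}$.

The total evicted weight is at most the total loaded weight. The second optimum is thus at most $4\,\mathrm{OPT}_{\rm pg}+2F(\hat y)$. Applying Theorem 3.1 and averaging over $\hat y$, the expected paging cost is at most $10\alpha\,\mathrm{OPT}_{\rm pg}$.

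2) *Lower bound.* Let $\tau=\lfloor C\ln C/(4(s+1))\rfloor$. Since the ratio is at least 1, we may assume that $C$ is large and $\tau\ge1$. Use $C+1$ pages of unit weight. In each phase, choose a hidden page uniformly and make $\tau$ uniform requests to the other pages. An algorithm that knows the distributions pays at most 1 per phase, after the initial loading.

Before any request, an algorithm with $s$ traces has seen at most $\frac14C\ln C$ draws from the current phase. The hidden page is conditionally uniform among the pages not seen in these draws. By the coupon collector bound, there are at least two such pages with probability at least $\frac12$.

With probability at least $\frac14$, the algorithm therefore lacks a page other than the hidden one. It pays at least $\tau/(4C)=\Omega((\ln C)/s)$ per phase in expectation. Averaging over the hidden pages and taking many phases completes the proof. □

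# Chapter 4. Conclusions

For unbiased sampled predictions, the optimal competitive ratio of a large cache is governed by the single quantity $(\ln C)/(sD)$. A higher switching cost makes a noisy trace more useful, because each worthwhile update is then supported by more sampled requests. The optimal ratio is attained by a policy with no learning rate.

The results have limits. They assume independent draws, equal file sizes and predictions for many slots ahead. The leading constant is sharp only as $C\to\infty$, and the explicit error term is loose for practical cache sizes. The guarantee is multiplicative against a dynamic benchmark, so it complements the sublinear static regret of [1, 2] without implying it.

Three questions remain open: the exact constant in Theorem 3.2(b) for single requests when $sD<e\ln(C+1)$, files of unequal sizes, and networks of caches.
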